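\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks

\newcommand{\cdk}{\mathfrak{i}}
\newcommand{\cdkh}{\hat{\mathfrak{i}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\opE}{\mathsf{E}}
\newcommand{\opN}{\mathsf{N}}
\newcommand{\opR}{\mathsf{R}}
\newcommand{\opU}{\mathsf{U}}
\newcommand{\id}{\mathsf{I}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\triangleq}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
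\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\poly}{poly}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Independence Testing, Mutual Information Estimation, and Feature Learning Are Polynomially Equivalent in Closed Low-Dimensional Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The separable design estimates an information measure of $(X,Y)$ by first learning a feature of each variable. Its guarantees presuppose that the features are sufficient. We show that nearly sufficient features can be learned efficiently whenever independence can be tested efficiently, under two assumptions. The canonical correlations must sum to at most $K$, and the model must be closed, meaning that it restricts the features but leaves the marginal weights and the coupling of the features free. A black-box reduction, polynomial in $K$ and independent of the alphabet sizes, then turns any independence test into a learner for the dependence kernel. For polynomially bounded $K$, testing independence, estimating mutual information, and learning features are therefore polynomially equivalent, and every efficient estimator of mutual information can be replaced by a separable one. The learned features also approximately preserve the whole information bottleneck curve. In contrast, oracles for supervised learning over both feature families do not suffice, even for $K=1$.
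\end{abstract}

\section{Introduction}

Information measures of high-dimensional data are often estimated with learned functions \cite{belghazi,gowri}. In the \emph{separable design} formulated by Xu and Zheng \cite{xz}, one first learns features $S=s(X)$ and $T=t(Y)$ and then evaluates the measure on $(S,T)$. They proved that sufficient features preserve mutual information, $f$-information, the common informations of Wyner and of G\'acs and K\"orner, and the information bottleneck. Exact and approximate versions of the bottleneck reduction were later studied in \cite{armstrong,tavakoli}.

These results justify the second stage once the first has succeeded. They do not say whether it is wise to attempt the first stage at all. An estimator returns one number, whereas a feature learner must return functions that capture all of the dependence, and estimation can be cheaper than learning \cite{kong}. Analyses of contrastive and spectral feature learning \cite{tosh,haochen} do not settle the matter, because they assume that the training objective can be nearly optimized. There might thus be models on which mutual information is easy to estimate while every separable design fails.

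We prove that this cannot happen under two assumptions. The first is that the sum of the canonical correlations, an effective dimension of the dependence, is polynomially bounded. The second is that the model is closed in the sense of Definition~\ref{def:closed}. The main example consists of all distributions of bounded effective dimension that have sufficient features in two given families, such as two network architectures. On such a model, an algorithm that merely \emph{detects} dependence can be converted, with polynomial overhead, into one that \emph{learns} all of it. Since every estimator of mutual information detects dependence, the separable design is efficient whenever any design is.

The closest earlier results are the equivalences between refutation and supervised learning of Vadhan \cite{vadhan} and of Kothari and Livni \cite{kothari}. There, one variable is an observed binary label, which supplies the target to be learned. Here both variables are high-dimensional, and there may be many hidden modes, of which a test needs to notice only one. We show that this difference is essential: oracles for supervised learning over both families do not even allow dependence to be detected efficiently.

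\section{Preliminaries and Notations}

Let $(X,Y)\sim P$ take values in finite alphabets $\cX,\cY$, and put $\mu\defeq P_XP_Y$. Norms $\|\cdot\|_p$ and inner products of functions are taken under $\mu$ or its marginals. For a signed measure, $\|\cdot\|_1$ is the sum of the absolute masses. We write $Q(h)$ for the mean of $h$ under $Q$ and $|\cdot|$ for the Euclidean norm. Logarithms are natural.

\subsection{Modal Decomposition and Effective Dimension}

On the supports of the marginals, let $r\defeq P/\mu$. The canonical dependence kernel $\cdk\defeq r-1$ has a modal decomposition \cite{huang,xzjmlr}
\[
 \cdk(x,y)=\sum_{i=1}^{\kappa}\sigma_if^*_i(x)g^*_i(y),\qquad 1\ge\sigma_1\ge\dots\ge\sigma_\kappa>0,
\]
where $f^*_0\defeq1,f_1^*,\dots,f^*_\kappa$ are orthonormal, as are $g^*_0\defeq1,g^*_1,\dots,g^*_\kappa$. The $\sigma_i$ are the canonical correlations and $\kappa$ is the rank. The vectors $f^*(X)\defeq(f^*_i(X))_i$ and $g^*(Y)\defeq(g^*_i(Y))_i$ are minimal sufficient statistics \cite[Prop.~2]{xzdep}. We call
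\[
 \nu(P)\defeq\sigma_1+\dots+\sigma_\kappa
\]
the \emph{effective dimension}. It satisfies $\|\cdk\|_2^2\le\nu(P)\le\kappa$ and can be far below the rank. Throughout, $K\ge1$ is a known upper bound on $\nu(P)$.

\begin{definition}
Features $f\colon\cX\to\mathbb R^k$ and $g\colon\cY\to\mathbb R^k$ are \emph{$\eps$-accurate} if
\[
 \|\cdk-f^\T g\|_1\le\eps,\qquad \ev|f(X)|^2\le2K,\qquad \ev|g(Y)|^2\le2K.
\]
\end{definition}

\subsection{Closed Models}

\begin{definition}\label{def:closed}
Let $\cQ(P)$ be the set of distributions $Q$ with $\nu(Q)\le1$ that have the form
\begin{equation}\label{eq:Q}
 Q(x,y)=a(x)\,b(y)\sum_{i,j=0}^{\kappa}c_{ij}f^*_i(x)g^*_j(y),
\end{equation}
where the $c_{ij}$ are real and $a,b\ge0$ vanish outside the supports of $P_X,P_Y$. A set $\cP$ of distributions is a \emph{closed model} if $\cQ(P)\subseteq\cP$ for every $P\in\cP$.
\end{definition}

Any two families $\cF,\cG$ of feature maps give closed models in the following ways.
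\begin{itemize}
\item The \emph{sufficiency model} consists of all $P$ with $\nu(P)\le K$ for which some $s\in\cF$ and $t\in\cG$ are sufficient. By minimality, the sum in \eqref{eq:Q} is a function of $(s(x),t(y))$, so $s$ and $t$ are also sufficient under $Q$. If the features take at most $K+1$ values, the bound on $\nu$ is automatic.
\item For features with values in $\mathbb R^K$, the \emph{bilinear model} consists of all distributions $a(x)b(y)\,s(x)^\T C\,t(y)$ with $s\in\cF$, $t\in\cG$, $a,b\ge0$, and $C$ any matrix. Here $\nu<K$. The model is closed because each $P_Xf_i^*$ is a linear combination of the coordinates of $a\cdot s$, and similarly for $P_Yg_j^*$.
\end{itemize}

\subsection{Independence Tests}

An \emph{independence test} for a set $\cP$ is a family of randomized algorithms $\cA_\gamma$, $\gamma\in(0,1)$. The algorithm $\cA_\gamma$ receives $n(\gamma)$ independent samples from some $Q\in\cP$. It outputs $1$ with probability at most $1/3$ if $Q=Q_XQ_Y$, and with probability at least $2/3$ if $\|Q-Q_XQ_Y\|_1\ge\gamma$. In all other cases it need only halt with some bit within its time bound.

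Black-box access to a test includes fixing its random coins. Our own costs count arithmetic operations, with matrix decompositions charged polynomially in the matrix size.

\section{Main Results}

\subsection{Learning Features from an Independence Test}

The following reduction is our main result. It is proved in Section~\ref{pf:main}.

\begin{theorem}\label{thm:main}
Let $\nu(P)\le K$, let $\cA$ be an independence test for $\cQ(P)$, and let $\eps,\delta\in(0,1)$. A single algorithm, given $K,\eps,\delta$, samples from $P$, and black-box access to $\cA$, outputs with probability at least $1-\delta$ features $f,g$ that are $\eps$-accurate and satisfy
\begin{equation}\label{eq:l2}
 \|\cdk-f^\T g\|_2\le\eps+\sqrt{\eps\|\cdk\|_\infty}.
\end{equation}
Their dimension is at most $\lceil64K^2/\eps^2\rceil$, and also at most any upper bound on $\kappa$ that is supplied. The test is called at two thresholds,
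\[
 \gamma_1=\Theta(\eps^3/K^2),\qquad \gamma_2=1/\poly\bigl(n(\gamma_1),K,1/\eps,1/\delta\bigr).
\]
The numbers of samples, test calls, and other operations needed to learn and to evaluate $f,g$ are bounded by a universal polynomial in $n(\gamma_1)$, $n(\gamma_2)$, $K$, $1/\eps$, and $1/\delta$.
\end{theorem}

No bound on the density ratio and no spectral gap are needed for $\eps$-accuracy. The algorithm does not have to know the feature families.

The difficulty is that a test may keep reporting the modes that have already been learned. We hide those modes by mixing the data with independent pairs, reweighted so that the learned part of the kernel cancels. For arbitrary learned functions, this mixture would lie outside the model, where the test promises nothing. We therefore use the test a second time, to solve regression problems. Conditional expectations lie in the spans of the true modes, so features produced by accurate regression keep the mixture close to $\cQ(P)$.

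\subsection{Information Measures of the Learned Features}

Accurate features can be rounded to short strings that serve several measures at once. Let $C(X,Y)$ be Wyner's common information \cite{wyner}. Let $\vartheta_{X,Y}(R)$ be the bottleneck curve \cite{tishby}, that is, the largest $I(U;Y)$ with $U-X-Y$ and $I(U;X)\le R$. For a convex $\phi$, let $I_\phi(X;Y)\defeq\mu(\phi(r))$, and put $\psi(u)\defeq u\log u$. Section~\ref{pf:measures} proves the following.

\begin{theorem}\label{thm:measures}
Let $\nu(P)\le K$ and let $f,g$ be $\eps$-accurate features of dimension $k$, with $\eps<1$. An explicit rounding of $f(X)$ and $g(Y)$ gives features $S=s(X)$ and $T=t(Y)$, each of $O(k\log(2kK/\eps))$ bits and of norm at most $12K^{3/2}/\eps$, such that:
\begin{enumerate}
\item $0\le I(X;Y)-I(S;T)\le7\sqrt{K\eps}$, and $\bigl|I(X;Y)-\mu\bigl(\psi((1+s^\T t)_+)\bigr)\bigr|\le7K\sqrt\eps$;
\item $|\vartheta_{X,Y}(R)-\vartheta_{S,T}(R)|\le7\sqrt{K\eps}$ for all $R\ge0$;
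\item if $\phi$ is continuous on $[0,\infty)$ and $\phi(u)=o(u^2)$, then $|I_\phi(X;Y)-I_\phi(S;T)|\le\omega_{\phi,K}(\eps)$;
\item if $X$ and $Y$ have sufficient statistics with at most $M$ values each, then $0\le C(X,Y)-C(S,T)\le\omega_M(\eps)$.
\end{enumerate}
The functions $\omega_{\phi,K}$ and $\omega_M$ depend only on their subscripts and tend to $0$ with $\eps$.
\end{theorem}

\subsection{Equivalence of Testing, Estimation, and Learning}

Together, the two theorems show that restricting to the separable design costs at most a polynomial. The short proof is in Section~\ref{pf:equiv}.

\begin{theorem}\label{thm:equiv}
For each $d$, let $\cP_d$ be a closed model on $\{0,1\}^d\times\{0,1\}^d$ whose members have effective dimension at most a fixed polynomial $K(d)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Independence can be tested on $\cP_d$ in time $\poly(d,1/\gamma)$.
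\item[(b)] $I(X;Y)$ can be estimated on $\cP_d$ within $\eps$, with probability at least $2/3$, in time $\poly(d,1/\eps)$.
\item[(c)] On $\cP_d$, $\eps$-accurate features can be learned with probability at least $9/10$, and evaluated, in time $\poly(d,1/\eps)$.
\end{enumerate}
When these hold, the estimator in (b) can be taken to be separable. The same statements hold with sample size in place of time.
\end{theorem}

\begin{remark}
We have $C(X,Y)\ge I(X;Y)\ge\|\cdk\|_1^2/2$ and $\sigma_1\ge\|\cdk\|_1^2/K$, and both $C$ and $\sigma_1$ vanish under independence. An efficient estimator of Wyner's common information or of maximal correlation on $\cP_d$ therefore also implies (a)--(c).
\end{remark}

\subsection{Supervised Learning Does Not Suffice}

One might hope to replace the test by a supervised learner for each family. The next result rules this out for black-box algorithms.

Let $D=2^d$ and $\cX=\cY=\{1,\dots,D\}\times\{\pm1\}$. Draw independent uniform tables $F_1,\dots,F_D,G_1,\dots,G_D\in\{\pm1\}^D$, and define features $s_k(i,c)\defeq cF_k(i)$ and $t_l(j,c)\defeq cG_l(j)$. Let $P^0$ be uniform on $\cX\times\cY$, and let $P^{k,l}$ be uniform on $\{s_k(x)=t_l(y)\}$. These distributions lie in the sufficiency model with $K=1$, and their mutual informations are $0$ and $\log2$.

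An \emph{evaluation query} returns one table entry. An \emph{optimization query} specifies $w\in\mathbb R^D$ and returns the $k$ maximizing $w^\T F_k$, or the $l$ maximizing $w^\T G_l$. Ties are broken by a fixed random priority order. Empirical risk minimization over either family on $m$ labeled examples, with any loss, is such a query with at most $m$ nonzero weights. The following bound is proved in Section~\ref{pf:oracle}.

\begin{theorem}\label{thm:oracle}
Consider an algorithm with only query access to the tables. Suppose it uses $m$ samples and $m$ queries, each with at most $m$ nonzero weights. Averaged over the tables and over uniform $(k,l)$, its acceptance probabilities under $P^0$ and $P^{k,l}$ differ by $O(m^2d\,2^{-d})$.
\end{theorem}

The obstruction is computational, since $O(d)$ samples and a search over all pairs $(k,l)$ distinguish the two cases.

\section{Discussions}

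Several ingredients of the reduction have earlier sources. Lemma~\ref{lem:hybrid} is the standard hybrid argument \cite{yao}, used as in \cite{vadhan,kothari}. The regression step follows boosting by branching programs and level sets \cite{mansour,kalai,globus}. Taking sections of a joint function as features resembles row sampling \cite{fkv} and the landmark embedding of \cite{tosh}, which starts from a nearly optimal contrastive critic. Dwork and Tankala \cite{dwork} extract structured partitions from $m$-sample tests of Boolean functions, with a number of parts doubly exponential in $m$.

Alternating regression is the ACE algorithm \cite{ace}. Like co-training \cite{blum}, it needs a starting function that correlates with the mode to be found. Such a function is available for special families, such as halfspaces \cite{balcan}, but Theorem~\ref{thm:oracle} shows that supervised oracles do not supply one in general. The new step in Theorem~\ref{thm:main} is to obtain starting functions for all modes from the test, by cancelling the learned dependence while staying close to the model.

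Some closure assumption is necessary. Let $X=(i,c)$ be uniform on $\{1,\dots,N\}\times\{\pm1\}$, let $Y$ be a uniform sign, and let $\cdk=\sigma\,cF(i)\,y$. Suppose that $F$ equals $1$ on a known half of its domain and is an arbitrary sign elsewhere. The known half reveals $\sigma$, and hence $I(X;Y)$, from a number of samples independent of $N$. Accurate features at $\sigma=1$ need $\Omega(N)$ samples, because unseen values of $F$ cannot be predicted.

A superlinear overhead is also necessary in Theorem~\ref{thm:main}. On the closed model of all distributions on these alphabets, independence can be tested with $O(N^{2/3})$ samples for fixed $\gamma$ \cite{dk}, while learning still needs $\Omega(N)$.

Our polynomial has a large degree, so the reduction is not a practical training method, and the learned features need not belong to $\cF$ and $\cG$. For the bottleneck and for Wyner's common information, the second stage works on a table whose size depends only on $K$ and $\eps$, but we do not claim that it is polynomial in $K$. We give no guarantee for G\'acs--K\"orner common information, which is discontinuous in $P$.

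\section{Proofs}

A kernel $e(x,y)$ defines an operator $(\opE\tau)(x)\defeq\ev_{P_Y}[e(x,Y)\tau(Y)]$. The operator of $\cdk$ is denoted by $\opR$, so that $\opR\tau=\ev[\tau(Y)|X]-\ev\tau(Y)$. Its operator norm is at most $1$ and its trace norm is $\nu(P)$. We write $\acc(Q)$ for the probability that the test under discussion outputs $1$ on samples from $Q$. Two lemmas turn a test into a function of one variable.

\begin{lemma}\label{lem:hybrid}
Given an $n$-sample test and distributions $Q,Q'$, choose $i$ uniformly from $\{1,\dots,n\}$. Fill the positions before $i$ with samples from $Q$, fill those after $i$ with samples from $Q'$, and fix the coins. Let $h(x,y)\in\{0,1\}$ be the output when $(x,y)$ is placed in position $i$. Then
\[
 \ev[Q(h)-Q'(h)]=\bigl(\acc(Q)-\acc(Q')\bigr)/n .
\]
\end{lemma}
\begin{IEEEproof}
The sum over $i$ telescopes.
\end{IEEEproof}

\begin{lemma}\label{lem:section}
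Let the operator $\opE$ of a kernel $e$ have trace norm at most $K$, and let $|h|\le1$. If $X_0\sim P_X$ and $\tau\defeq h(X_0,\cdot)$, then $\ev\|\opE\tau\|_2^2\ge\ip{e}{h}^4/K^2$.
\end{lemma}
\begin{IEEEproof}
Take a singular value decomposition $e=\sum_i\lambda_ia_i(x)b_i(y)$, and put $w_i\defeq(\ev\ip{\tau}{b_i}^2)^{1/2}$. Then $\ev\|\opE\tau\|_2^2=\sum_i\lambda_i^2w_i^2$, and $\sum_iw_i^2\le1$ by Bessel's inequality. The Cauchy--Schwarz and H\"older inequalities give
\[
 |\ip{e}{h}|\le\sum_i\lambda_iw_i\le\Bigl(\sum_i\lambda_i\Bigr)^{1/2}\Bigl(\sum_iw_i^2\Bigr)^{1/4}\Bigl(\sum_i\lambda_i^2w_i^2\Bigr)^{1/4}.
\]
Raising this to the fourth power proves the claim.
\end{IEEEproof}

The third lemma computes conditional expectations from the test.

\begin{lemma}\label{lem:regress}
Let $\cA$ be an independence test for $\cQ(P)$, let $\tau\colon\cY\to[-1,1]$ be given, and let $\xi,\delta\in(0,1)$. Put $\omega\defeq\xi^2/32$ and $n\defeq n(\omega)$. With $\poly(n,1/\xi,1/\delta)$ samples, calls to $\cA_\omega$, evaluations of $\tau$, and other operations, one can construct $w\colon\cX\to[-1,1]$ such that
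\[
 \|w-\ev[\tau(Y)|X]\|_2\le\xi
\]
with probability at least $1-\delta$. Evaluating $w$ has polynomial cost and does not use $\tau$. The same holds with $X$ and $Y$ exchanged.
\end{lemma}
\begin{IEEEproof}
Rescale $\tau$ to $[0,1]$, so that the required squared error is $8\omega$. Give each sample a label $\ell\in\{0,1\}$ with conditional mean $\tau(Y)$. The target $p(x)\defeq\ev[\ell|X=x]$ lies in the span of $f^*_0,\dots,f^*_\kappa$.

Let $L\defeq\lceil2n^2/(\delta\omega^2)\rceil$. We maintain a function $w$ with values in $\{0,1/L,\dots,1\}$, starting from $w=0$. Each round has two steps.
\begin{enumerate}
\item Draw $y_0,y_1$ independently from $P_Y$, and draw $\lceil4nL/\omega\rceil$ labeled samples. For a level set $A$ of $w$, let $Q_A$ be the law of $(X,y_\ell)$ given $X\in A$. Call $A$ \emph{filled} if it received at least $2n$ samples. For each filled $A$, use these samples to apply Lemma~\ref{lem:hybrid} to $Q_A$ and the product of its marginals, obtaining $h_A$. Set $b(x)\defeq h_A(x,y_1)-h_A(x,y_0)$ on $A$, and set $b\defeq0$ on the unfilled sets.
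\item Draw $12L^2$ new labeled samples. On each of the at most $3(L+1)$ level sets of $(w,b)$, let $w'$ be the average label, or $1/2$ if there is none, rounded to the grid. The next round starts from $w'$.
\end{enumerate}
Put $p_1\defeq\ev[p|w]$ and $p_2\defeq\ev[p|w,b]$. By orthogonality,
\begin{equation}\label{eq:pyth}
 \|p-w'\|_2^2=\|p-w\|_2^2-\|p_1-w\|_2^2-\|p_2-p_1\|_2^2+\|p_2-w'\|_2^2 .
\end{equation}

If a set of probability $\pi$ receives $N_A$ of $N$ samples, then $\pi\,\ev[1/(N_A+1)]\le1/N$. In step 1, it follows that the unfilled sets have expected total probability at most $\omega$. In step 2, the mean squared error on a set before rounding is at most $1/(2(N_A+1))$. Hence
\[
 \ev\|p_2-w'\|_2^2\le\frac{3(L+1)}{12L^2}+\frac1{2L^2}\le\frac1L .
\]

We claim that if $\|p-w\|_2^2\ge8\omega$, then the two subtracted terms in \eqref{eq:pyth} have expected sum at least $\omega^2/n^2$. This is clear if $\|p_1-w\|_2^2\ge4\omega$. Otherwise $\|p-p_1\|_2^2\ge4\omega$, so the level sets with $\var(p|A)\ge\omega$ have total probability at least $3\omega$.

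Let $\bar\tau\defeq\ev[\tau(Y)|g^*(Y)]$. Since $\opR\tau=\opR\bar\tau$,
\[
 4\omega\le\var(p)\le\var(\bar\tau)\le\tfrac12\,\pr\{g^*(y_0)\ne g^*(y_1)\}.
\]
Suppose $g^*(y_0)\ne g^*(y_1)$. The span of $g_0^*,\dots,g^*_\kappa$ then contains functions $\beta_0,\beta_1$ with $\beta_i(y_j)=\one\{i=j\}$, and
\[
 Q_A(x,y)\propto\one_A(x)P_X(x)\cdot\one_{\{y_0,y_1\}}(y)\cdot\bigl[(1-p(x))\beta_0(y)+p(x)\beta_1(y)\bigr].
\]
This has the form \eqref{eq:Q}, and its rank is at most $1$. So $Q_A\in\cQ(P)$, and the product of its marginals is also in $\cQ(P)$. The distance between the two is $2\ev[\,|p-p_1|\mid A]\ge\var(p|A)$.

The difference of the means of $h_A$ under these two laws is $\cov(b,\ell|A)=\cov(b,p_2|A)$. On a filled set with $\var(p|A)\ge\omega$, Lemma~\ref{lem:hybrid} shows that this covariance has expectation at least $1/(3n)$. As $|b|\le1$, we get $\ev\var(p_2|A)\ge1/(9n^2)$. The points $y_0,y_1$ are independent of the sample counts, so
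\[
 \ev\|p_2-p_1\|_2^2\ge8\omega\cdot(3\omega-\omega)\cdot\frac1{9n^2}\ge\frac{\omega^2}{n^2},
\]
which proves the claim.

Let $w_0,\dots,w_{L-1}$ be the functions at the start of the first $L$ rounds. Summing the expectations of \eqref{eq:pyth} gives
\[
 \frac{\omega^2}{n^2}\sum_j\pr\{\|p-w_j\|_2^2\ge8\omega\}\le2 .
\]
A uniformly chosen $w_j$ therefore fails with probability at most $\delta$. It is evaluated by following the stored tables, with two test calls per round on stored inputs.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Fix the parameters in the following order:
\begin{gather*}
 B\defeq\frac{10^4K^2}{\eps^2},\qquad \gamma_1\defeq\frac{\eps}{16B},\qquad n\defeq n(\gamma_1),\qquad \Delta\defeq\frac1{2(16n)^8K^4},\\
 J\defeq\Bigl\lceil\frac{2K}{\delta\Delta}\Bigr\rceil,\qquad \eta\defeq\min\Bigl\{\frac1{16n},\frac1B\Bigr\},\qquad \xi\defeq\Bigl(\frac{\eta}{14J^3}\Bigr)^2,\qquad\gamma_2\defeq\frac{\xi^2}{288}.
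\end{gather*}
The algorithm runs rounds $j=0,\dots,J-1$. Round $j$ starts with \emph{probes} $\tau_1,\dots,\tau_j\colon\cY\to\{0,1\}$, computes features from them, and produces a new probe $\tau_{j+1}$.

\subsubsection{The Residual Kernel}
The objects in this step are used only in the analysis. Put $u_i\defeq\opR\tau_i$ and $v_i\defeq\opR^*u_i=\ev[u_i(X)|Y]$. These functions have mean zero, take values in $[-1,1]$, and lie in the spans of the $f^*_l$ and of the $g^*_l$, respectively. Collect them into vectors $u,v$ with second moment matrices $\Sigma_u,\Sigma_v$, and define
\[
 \cdk_j\defeq u^\T(\id+\Sigma_u)^{-1}v,\qquad e_j\defeq\cdk-\cdk_j .
\]
Let $\opU$ map $c\in\mathbb R^j$ to $c^\T u$, and let $\opN_j\defeq(\id+\opU\opU^*)^{-1}$. The operator of $\cdk_j$ is
\[
 \opU(\id+\opU^*\opU)^{-1}\opU^*\opR=(\id-\opN_j)\opR,
\]
so the operator of $e_j$ is $\opN_j\opR$. Since $0\preceq\opN_j\preceq\id$, both operators have trace norm at most $K$ and rank at most $\kappa$, and $\|e_j\|_2^2\le K$. Both marginals of the signed measure $e_j\mu$ vanish.

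We use the potential $\Phi_j\defeq\tr(\opR^*\opN_j\opR)\in[0,K]$. Write $\tau=\tau_{j+1}$ and $z=\opR\tau$, both of norm at most $1$. The Sherman--Morrison formula and $\opN_j\succeq\opN_j^2$ give
\begin{equation}\label{eq:drop}
 \Phi_j-\Phi_{j+1}=\frac{\|\opR^*\opN_jz\|_2^2}{1+\ip{z}{\opN_jz}}
 \ge\tfrac12\ip{\tau}{\opR^*\opN_jz}^2=\tfrac12\ip{z}{\opN_jz}^2\ge\tfrac12\|\opN_j\opR\tau\|_2^4 .
\end{equation}

\subsubsection{The Computed Features}
When a probe $\tau_i$ is created, estimate its mean within $\xi/3$ and subtract the estimate. Apply Lemma~\ref{lem:regress} with accuracy $\xi/3$ to obtain $\hat u_i$. Then apply the lemma to $\hat u_i$, with the variables exchanged, to obtain $\hat v_i$. These functions take values in $[-1,1]$ and satisfy
\begin{equation}\label{eq:reg}
 \|\hat u_i-u_i\|_2\le\xi,\qquad\|\hat v_i-v_i\|_2\le\xi .
\end{equation}
In round $j$, use fresh samples to form empirical second moment matrices of $\hat u$ and $\hat v$ that are accurate within $\xi$ in operator norm. Adding $\xi\id$ gives positive definite matrices $\Lambda_u,\Lambda_v$ with
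\begin{equation}\label{eq:mom}
 \ev[\hat u\hat u^\T]\preceq\Lambda_u\preceq\ev[\hat u\hat u^\T]+2\xi\id,
\end{equation}
and likewise for $\Lambda_v$. At polynomial cost, \eqref{eq:reg} and \eqref{eq:mom} hold in all rounds except with probability $\delta/4$. For now, assume that they have held so far.

Compute a singular value decomposition
\[
 W\defeq\Lambda_u^{1/2}(\id+\Lambda_u)^{-1}\Lambda_v^{1/2}=O_1\Gamma O_2^\T,
\]
with decreasing diagonal entries $\Gamma_i$, and set
\[
 \hat f\defeq\Gamma^{1/2}O_1^\T\Lambda_u^{-1/2}\hat u,\qquad
 \hat g\defeq\Gamma^{1/2}O_2^\T\Lambda_v^{-1/2}\hat v,\qquad
 \cdkh\defeq\hat f^\T\hat g=\hat u^\T(\id+\Lambda_u)^{-1}\hat v .
\]
For $j=0$ these are all zero. By \eqref{eq:mom}, $\ev[\hat f\hat f^\T]\preceq\Gamma$ and $\ev[\hat g\hat g^\T]\preceq\Gamma$.

By \eqref{eq:reg} and \eqref{eq:mom}, each $\Lambda$ is within $4J\xi$ of the corresponding $\Sigma$ in operator norm. The same bound holds for the difference of $(\id+\Lambda_u)^{-1}$ and $(\id+\Sigma_u)^{-1}$. The square roots differ by at most $2\sqrt{J\xi}$. Also $\|\Sigma^{1/2}\|\le\sqrt J$ and $\|\Lambda^{1/2}\|\le2\sqrt J$. Replacing one factor at a time shows that $W$ is within $14J^2\sqrt\xi$ of $\Sigma_u^{1/2}(\id+\Sigma_u)^{-1}\Sigma_v^{1/2}$ in operator norm, and hence within $\eta$ in trace norm. The latter matrix has the same nonzero singular values as $\cdk_j$. Therefore
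\begin{equation}\label{eq:gamma}
 \tr\Gamma\le K+\eta\le2K,\qquad\sum_{i>\kappa}\Gamma_i\le\eta .
\end{equation}
In the same way we obtain the pointwise bound
\begin{equation}\label{eq:point}
 |\cdkh-\cdk_j|\le\sqrt J\,|\hat u-u|+\sqrt J\,|\hat v-v|+4J^2\xi ,
\end{equation}
which gives $\|\cdkh-\cdk_j\|_2\le6J^2\xi\le\eta$.

\subsubsection{Cancelling the Learned Dependence}
Let
\[
 \Omega\defeq\{x\colon|\hat f(x)|^2\le B\}\times\{y\colon|\hat g(y)|^2\le B\}.
\]
On $\Omega$ we have $|\cdkh|\le B$. By \eqref{eq:gamma} and Markov's inequality, $\mu(\Omega^c)\le4K/B$. Put $\hat e\defeq\cdk-\cdkh$, and let $\hat Q$ be the normalization of the measure
\begin{equation}\label{eq:Mhat}
 \hat M\defeq\one_\Omega\bigl[P+(2B-\cdkh)\mu\bigr]=\one_\Omega\,(2B+1+\hat e)\,\mu ,
\end{equation}
whose mass is at least $B/2$.

The algorithm can sample exactly from $\hat Q$. With probability $1/(3B+1)$, it draws from $P$ and keeps the pair if it lies in $\Omega$. Otherwise it draws from $\mu$, using two samples from $P$, and keeps the pair with probability $\one_\Omega(2B-\cdkh)/(3B)$. Each attempt succeeds with probability at least $1/7$. The product distribution $\mu_\Omega\defeq\mu(\cdot|\Omega)$ is also sampled by rejection, and it belongs to $\cQ(P)$.

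The distribution $\hat Q$ need not belong to $\cQ(P)$. The next lemma shows that the test must respond to it nevertheless.

\begin{lemma}\label{lem:cancel}
If $\|e_j\|_1\ge\eps/2$, then $\cA_{\gamma_1}$ satisfies $\acc(\hat Q)-\acc(\mu_\Omega)\ge1/4$.
\end{lemma}
\begin{IEEEproof}
Remove from the two sides of $\Omega$ the points with $|\hat u-u|>\sqrt{J\xi}$ and those with $|\hat v-v|>\sqrt{J\xi}$. By \eqref{eq:reg}, each removed set has probability at most $\xi$. The remaining rectangle $\Omega'$ satisfies $\mu(\Omega'^c)\le5K/B\le1/2$, and $|\cdkh-\cdk_j|\le\eta$ on $\Omega'$ by \eqref{eq:point}. Thus
\begin{equation}\label{eq:pos}
 2B+1+e_j=r+2B-\cdk_j\ge B/2\qquad\text{on }\Omega' .
\end{equation}
Let $Q$ be the normalization of $M'\defeq\one_{\Omega'}(2B+1+e_j)\mu$. We establish three properties of $Q$.

\emph{$Q$ belongs to $\cQ(P)$.} It has the form \eqref{eq:Q}, because $u$ and $v$ lie in the spans of the true modes. By \eqref{eq:pos}, the marginals of $M'$ are at least $\frac B4P_X$ and $\frac B4P_Y$ on the sides of $\Omega'$. The matrix $Q/\sqrt{Q_XQ_Y}$ is therefore obtained from $(2B+1+e_j)\sqrt\mu$ by scaling rows and columns by factors of at most $2/\sqrt B$. It is the sum of a rank-one matrix and a matrix of trace norm at most $4K/B$. Its singular values after the first thus sum to at most $4K/B$, which gives $\nu(Q)\le1$.

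\emph{$Q$ is far from independence.} Put $\alpha\defeq1/(2B+1)$ and $\mu'\defeq\mu(\cdot|\Omega')$. Let $\zeta\defeq\alpha e_j\mu'$, so that $Q=(\mu'+\zeta)/Z$ for a normalizer $Z$. By the Cauchy--Schwarz inequality,
\[
 \rho\defeq\|e_j\one_{\Omega'^c}\|_1\le K\sqrt{5/B}\le\eps/44 .
\]
We have $\|\zeta\|_1\ge\alpha(\|e_j\|_1-\rho)$. Since $e_j\mu$ has zero marginals, both marginals of $\zeta$ have norm at most $2\alpha\rho$, and $|Z-1|\le2\alpha\rho$. From $Z(Q-\mu')=\zeta-(Z-1)\mu'$ we get
\[
 Z\|Q-\mu'\|_1\ge\alpha(\|e_j\|_1-3\rho),\qquad Z\|Q_X-\mu'_X\|_1\le4\alpha\rho,\qquad Z\|Q_Y-\mu'_Y\|_1\le4\alpha\rho .
\]
As $\mu'$ is a product, $Z\le4/3$, and $\alpha\ge1/(3B)$,
\[
 \|Q-Q_XQ_Y\|_1\ge\frac\alpha Z\bigl(\|e_j\|_1-11\rho\bigr)\ge\frac{\eps}{16B}=\gamma_1 .
\]

\emph{$Q$ is close to $\hat Q$.} The set $\Omega\setminus\Omega'$ has probability at most $2\xi$ under both $P$ and $\mu$. Hence $\|\hat M-M'\|_1\le\eta+2\xi(1+3B)$, and
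\[
 \|\hat Q-Q\|_1\le\frac4B(\eta+8B\xi)\le\eta .
\]

The first two properties give $\acc(Q)\ge2/3$. The third gives $\acc(\hat Q)\ge2/3-n\eta\ge2/3-1/16$. Since $\acc(\mu_\Omega)\le1/3$, the lemma follows.
\end{IEEEproof}

\subsubsection{The Next Probe}
Apply Lemma~\ref{lem:hybrid} to $\cA_{\gamma_1}$, $\hat Q$, and $\mu_\Omega$, obtaining $h$. Let $h'$ be $\one_\Omega h$ or $\one_\Omega(1-h)$, each with probability $1/2$. Draw $X_0\sim P_X$ and set $\tau_{j+1}\defeq h'(X_0,\cdot)$.

Put $c\defeq\mu_\Omega(h)$. By \eqref{eq:Mhat},
\[
 \hat Q(h)-\mu_\Omega(h)=\ip{\hat e}{\one_\Omega(h-c)}\big/\|\hat M\|_1 .
\]
Since $h-c=(1-c)h-c(1-h)$ and $\|\hat M\|_1\ge1$,
\[
 |\ip{\hat e}{\one_\Omega h}|+|\ip{\hat e}{\one_\Omega(1-h)}|\ge\hat Q(h)-\mu_\Omega(h).
\]
Suppose $\|e_j\|_1\ge\eps/2$. Lemmas~\ref{lem:hybrid} and~\ref{lem:cancel} give $\ev|\ip{\hat e}{h'}|\ge1/(8n)$. Because $\|\hat e-e_j\|_1\le\eta$, it follows that $\ev|\ip{e_j}{h'}|\ge1/(16n)$. Lemma~\ref{lem:section}, Jensen's inequality, and \eqref{eq:drop} now show that, conditionally on the past,
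\begin{equation}\label{eq:progress}
 \ev[\Phi_j-\Phi_{j+1}]\ge\tfrac12\bigl(\ev\|\opN_j\opR\tau_{j+1}\|_2^2\bigr)^2\ge\Delta .
\end{equation}

\subsubsection{The Output}
In the analysis, stop the process at the first failure of \eqref{eq:reg} or \eqref{eq:mom}. The potential never increases and lies in $[0,K]$. By \eqref{eq:progress}, the expected number of rounds before stopping that have $\|e_j\|_1\ge\eps/2$ is at most $K/\Delta\le\delta J/2$. Cap the number of rejection sampling attempts at a polynomial bound that is exceeded before stopping with probability at most $\delta/4$.

The algorithm selects a round $j$ uniformly at random. With probability at least $1-\delta$, no failure has occurred and $\|e_j\|_1<\eps/2$. The output $f,g$ consists of the first $k$ coordinates of $\hat f,\hat g$ from that round. Here $k$ is $\lceil64K^2/\eps^2\rceil$, or the supplied bound on $\kappa$ if that is smaller.

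By \eqref{eq:gamma}, both second moments are at most $2K$. The discarded part of $\cdkh$ has $L^2$ norm at most $(\sum_{i>k}\Gamma_i^2)^{1/2}$. This is at most $2K/\sqrt k$, and at most $\eta$ if $k\ge\kappa$, so in either case it is at most $\eps/4$. Hence $\|\cdk_j-f^\T g\|_2\le\eta+\eps/4\le\eps/2$, and the features are $\eps$-accurate. The bound \eqref{eq:l2} follows from
\[
 \|e_j\|_2^2=\tr(\opR^*\opN_j^2\opR)\le\Phi_j=\ip{e_j}{\cdk}\le\|e_j\|_1\|\cdk\|_\infty .
\]

Finally, $J$ and $1/\xi$ are polynomial in $n,K,1/\eps,1/\delta$. Each $\hat u_i$ and $\hat v_i$ is evaluated from its own stored samples, without calling earlier probes or features. All costs are therefore polynomial as stated. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:measures}}\label{pf:measures}

We need a continuity bound that does not involve the alphabets.

\begin{lemma}\label{lem:cont}
For nonnegative functions $q,q'$ on a probability space,
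\[
 |\ev\psi(q)-\ev\psi(q')|^2\le2\bigl(1+\|q\|_2^2+\|q'\|_2^2\bigr)\|q-q'\|_1 .
\]
\end{lemma}
\begin{IEEEproof}
Let $m=\max\{q,q'\}$. Pointwise, the Cauchy--Schwarz inequality gives
\[
 |\psi(q)-\psi(q')|^2\le|q-q'|\int_0^m(1+\log u)^2\,du=|q-q'|\,m(1+\log^2m)\le2|q-q'|(1+m^2).
\]
Take square roots and expectations, and apply the same inequality again.
\end{IEEEproof}

To define $s$, round each coordinate of $f$ toward zero to a multiple of $\eps/(6\sqrt{Kk})$, and set $s=0$ where $|f|>12K^{3/2}/\eps$. Define $t$ from $g$ in the same way. The bounds on the length and norm follow. Both $\ev|f-s|$ and $\ev|g-t|$ are at most $\eps/(3\sqrt K)$, so
\[
 \|f^\T g-s^\T t\|_1\le2\sqrt{2K}\cdot\frac{\eps}{3\sqrt K}\le\eps,\qquad\text{and hence}\qquad\|r-(1+s^\T t)\|_1\le2\eps .
\]
Let $\bar r\defeq\ev_\mu[r|S,T]$ and $\bar P\defeq\bar r\mu$. Then $\|r-\bar r\|_1\le4\eps$ and $\|\bar r\|_2^2\le\|r\|_2^2\le K+1$. The distributions $P$ and $\bar P$ have the same marginals and the same law of $(S,T)$. Under $\bar P$, the features $S,T$ are sufficient \cite[Prop.~1]{xz}. Sufficient features preserve $I_\phi$, $C$, and $\vartheta$ \cite[Cor.~1, Thms.~1 and 3]{xz}, so these measures take the same values on $\bar P$ as on $(S,T)$.

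Fix a channel from $X$ to $U$. The rate $I(U;X)$ is the same under $P$ and $\bar P$. The two density ratios of $(U,Y)$ are conditional expectations of $r$ and $\bar r$, so they obey the same norm bounds. By Lemma~\ref{lem:cont}, the two values of $I(U;Y)$ differ by at most $\sqrt{40K\eps}$. This proves 2), and the choice $U=X$ proves the first part of 1). For the second part, apply Lemma~\ref{lem:cont} to $r$ and $(1+s^\T t)_+$. The latter has $L^2$ norm at most $3K$, so the error is at most $\sqrt{48K^2\eps}$.

For 3), split $\mu(|\phi(r)-\phi(\bar r)|)$ according to whether $\max\{r,\bar r\}$ exceeds a level $\lambda$. By the second moment bounds and $\phi(u)=o(u^2)$, the part above $\lambda$ tends to $0$ as $\lambda\to\infty$, uniformly in $P$. For fixed $\lambda$, the other part tends to $0$ with $\eps$, by uniform continuity on $[0,\lambda]$ and Markov's inequality.

For 4), we first note that $C$ is continuous on the simplex of $M\times M$ tables. Indeed, $H(X,Y)-C(X,Y)$ is the largest average entropy over decompositions of the table into product distributions. This function is upper semicontinuous by Carath\'eodory's theorem and compactness. It is also concave on a simplex, and hence lower semicontinuous \cite[Thm.~10.2]{rock}. Let $\omega_M(\eps)$ be the modulus of continuity of $C$ at distance $4\eps$.

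Let $P^\circ$ and $\bar P^\circ$ be the laws of the given $M$-valued statistics under $P$ and $\bar P$. Applying a function to each variable cannot increase $C$, so
\[
 C(X,Y)\ge C(S,T)=C(\bar P)\ge C(\bar P^\circ)\ge C(P^\circ)-\omega_M(\eps)=C(X,Y)-\omega_M(\eps).
\]
This completes the proof. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:equiv}}\label{pf:equiv}

By closure, a test for $\cP_d$ is a test for $\cQ(P)$ for every $P\in\cP_d$. Theorem~\ref{thm:main} with $\delta=1/10$ thus shows that (a) implies (c).

Given (c), learn features with accuracy $(\eps/(14K))^2$ and round them. By Theorem~\ref{thm:measures}, the mean of $\psi((1+s^\T t)_+)$ under $\mu$ is within $\eps/2$ of $I(X;Y)$. This function is bounded by $\poly(K/\eps)$. Averaging it over $\poly(K/\eps)$ independently paired feature values estimates its mean within $\eps/2$ with probability at least $9/10$. This gives (b), with a second stage that sees only the features.

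Given (b), estimate $I(X;Y)$ within $\gamma^2/5$ and compare the result with $\gamma^2/4$. By Pinsker's inequality, this gives (a). Each of these reductions also preserves polynomial sample size. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{pf:oracle}

We may assume $m\le D$. Write the samples as $((i_a,c_a),(j_a,c'_a))$ for $a=1,\dots,m$. Under both hypotheses, the indices $i_a,j_a$ are independent and uniform. Condition on the $i_a$ being distinct and the $j_a$ being distinct, which fails with probability at most $m^2/D$. Represent the priority of each table by an extra coordinate, uniform on $[0,1]$.

Start from an instance with samples from $P^0$. For each $k$, define a table $H_k$ by $H_k(j_a)\defeq c_ac'_aF_k(i_a)$, drawing its other entries and its priority afresh. Given the samples, the $2D$ tables $G_1,\dots,G_D,H_1,\dots,H_D$ are independent and identically distributed.

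Now choose $(k,l)$ uniformly and replace $G_l$ by $H_k$. The signs and tables become uniform subject to $c_aF_k(i_a)=c'_aG_l(j_a)$ for all $a$. This is exactly their joint law under $P^{k,l}$, so we have coupled the two hypotheses.

We next use a double sampling argument, as in \cite{hw}. For an optimization query, consider those of the $2D$ tables that outrank every $G_{l'}$. This set contains only $H$-tables. Giving the priority a sufficiently small positive weight shows that it is cut out by a halfspace in $m$ table coordinates and the priority. By Sauer's lemma, at most $D^m(2D+1)^{m+2}$ subsets are cut out in this way.

Given the unordered collection, the $H$-tables form a uniformly random half of it. A fixed subset of size at least $\rho$ contains only $H$-tables with probability at most $2^{-\rho}$. Hence, for some $\rho=O(md)$ and except with probability $1/D$, every admissible query has at most $\rho$ indices $k'$ for which $H_{k'}$ outranks all $G$-tables.

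Run the algorithm on the original instance. Its queries are independent of $(k,l)$. With the same coins, the run on the modified instance is identical unless one of these queries evaluates $G_l$, has answer $l$, or ranks $H_k$ above all $G$-tables. For each query, this has probability at most $(1+\rho)/D$. The acceptance probabilities therefore differ by at most
\[
 \frac{m^2+1+m(1+\rho)}{D}=O(m^2d\,2^{-d}),
\]
as claimed. \hfill\IEEEQED

\end{document}
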